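# When Does the Order of Theory of Mind Matter? Memory and Time Bounds for Finite Repertoires of Serial Event Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dynamic Belief Update (DBU), a model of theory of mind based on dynamic epistemic logic. Actions follow a fixed finite repertoire of observation patterns (serial event frames, which include KD45 and S5 frames) and may carry preconditions and assignments. To each repertoire and order $o$ we attach a computable number $h(o)$, the *uncertainty depth*.

For propositional actions and questions of order at most $o$, the working memory needed to follow a story is a tower of exponentials of height exactly $h(o)$ in the number of propositions. In the same setting, DBU is in P if $h(o)=0$, and is otherwise complete for $\Pi^p_{h(o)}$ or $\Theta^p_{h(o)+1}$.

The function $h$ is either bounded or linear. If it is bounded, finite memory suffices for all orders and all actions over the repertoire. DBU is then fixed-parameter tractable in the number of initial worlds and propositions, and we locate it exactly in the polynomial hierarchy. If $h$ is linear, a fixed finite set of actions makes DBU PSPACE-complete and forces $\Omega(u/\log^2u)$ bits of memory on stories of length $u$, already at order $O(\log^*u)$. The memory bounds need no complexity-theoretic assumptions.

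## 1 Introduction

Suppose that you spend a week with friends who are preparing a surprise party. Presents are hidden and moved, and conversations are half overheard. On the last day someone asks whether Anne thinks that Ben suspects anything. You have forgotten most of what happened, yet you can answer. Add a few more layers of "thinks that", and you no longer can. Why does a summary suffice for the first question, and what goes wrong with the second?

Van de Pol, van Rooij and Szymanik [13, 14] formalized such theory of mind (ToM) reasoning as the problem Dynamic Belief Update (DBU). They proved that it is PSPACE-complete, and that it is fixed-parameter tractable in the size and number of the actions. Bounding the *order* of the question, that is, its nesting of beliefs, does not make it tractable. They suggested that order might matter for other reasons, such as working memory, and they asked for a structural reading of their parameters. Bolander and Lequen [4] completed the map of these parameters. Every tractable combination bounds the number of actions, so none covers a long story.

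In this paper we leave the story unbounded and fix the ways in which events can be observed. We consider the time needed for DBU and the memory needed for its online version.

> **Belief Tracking (informal)**
>
> *Input:* An initial situation, then actions presented one at a time, and finally a question of order at most $o$.
>
> *Task:* Answer the question without looking back at the actions.

Both resources are governed by one invariant of the repertoire of observation patterns, its uncertainty depth $h(o)$. It counts how often, along a nesting of perspectives, a new uncertainty can arise while the previous one still matters. For every finite repertoire of serial patterns, with assignments as postconditions, we prove the following.

1. **The cost of each order.** For propositional actions, $p$ propositions and a bounded number of initial worlds, order $o$ takes $\exp_{h(o)}(\Theta(p))$ bits of memory. DBU is in P or complete for an explicitly determined class of the polynomial hierarchy.
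2. **A decidable dichotomy.** Either $h$ is bounded, and memory can be bounded independently of the order and the story. Or $h$ is linear, and with a fixed finite set of actions the memory grows as a tower of height $\Theta(o)$.
3. **A classification of DBU at unrestricted order.** With arbitrary preconditions and assignments, DBU is in P, or complete for some $\Pi^p_k$, $\Theta^p_{k+1}$ or $\Delta^p_{k+1}$, or PSPACE-complete. In all cases but the last it is fixed-parameter tractable in the number of initial worlds and propositions.

The closest earlier results treat particular classes of actions. Aucher and Schwarzentruber [1] proved that model checking for dynamic epistemic logic is PSPACE-complete. Bolander, Jensen and Schwarzentruber [3] compared several shapes of event frames in planning. De Haan and van de Pol [9] proved $\Delta^p_2$-hardness for one S5 agent with postconditions, and PSPACE-hardness for two agents with semi-private announcements. The latter result needs no postconditions, whereas our lower bounds use them.

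Towers whose height is the order are familiar as general upper bounds [2, 12]. Here we determine the true height for each repertoire. Our dichotomy is related in spirit to Sadzik's study of when iterated updates stabilize [15], and to the information-fork criterion in distributed synthesis [7]. On the experimental side, You et al. [17] also distinguish the wording of a question from its effective order, using a different measure defined on individual test items.

Section 2 fixes notation, and Section 3 defines the model and the invariant. Section 4 contains the results and proofs. Section 5 discusses what they mean for ToM.

## 2 Preliminaries

### 2.1 Dynamic Epistemic Logic

Fix a finite set $\mathcal A$ of agents. A *state* $s=(M,W_d)$ consists of a finite Kripke model $M=(W,R,V)$ over a finite set $P$ of propositions, and a set $W_d\subseteq W$ of designated worlds. Formulas are built from $P$ with $\neg$, $\wedge$ and $B_a$. We write $\hat B_a$ for $\neg B_a\neg$, and $\hat B_{a_1\dots a_t}$ for $\hat B_{a_1}\cdots\hat B_{a_t}$. The *order* of a formula is its modal depth. We write $s\models\varphi$ if $\varphi$ holds at all designated worlds.

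**Definition 2.1 (Pattern, action).** A *pattern* $F=(E,Q,D)$ consists of a finite set $E$ of events, a relation $Q_a$ on $E$ for each agent, and a nonempty set $D\subseteq E$ of designated events. The relations are *serial*: every successor set $Q_a(e)$ is nonempty.

An *action* on $F$ gives each event $e$ a precondition $\mathit{pre}(e)$ and, for each $q\in P$, a formula $\mathit{post}(e,q)$. It is *propositional* if all these formulas have order 0.

**Definition 2.2 (Product update).** The worlds of $s\otimes\alpha$ are the pairs $(z,e)$ with $M,z\models\mathit{pre}(e)$. Accessibility and designation are componentwise. Proposition $q$ holds at $(z,e)$ iff $M,z\models\mathit{post}(e,q)$.

These postconditions are the assignments of [6]. The conjunctions of literals used in [13] are a special case. Conversely, our actions can be put in that format by splitting each event according to the valuation it produces. We classify actions by their pattern before splitting.

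We use the following standard facts. Updates preserve bisimilarity, which on finite models coincides with modal equivalence. For all $\alpha$ and $\varphi$ there is a formula $\varphi^\alpha$ such that, for every $s$, we have $s\otimes\alpha\models\varphi$ iff $s\models\varphi^\alpha$. If $\alpha$ is propositional, the order of $\varphi^\alpha$ is at most that of $\varphi$.

### 2.2 Complexity Theory

Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. Let $\log^*n$ be the least $k$ with $\exp_k(1)\ge n$. A problem is *fixed-parameter tractable* in $\kappa$ if it can be solved in time $f(\kappa)\cdot n^{O(1)}$ for some computable $f$.

The class $\Delta^p_{k+1}$ is polynomial time with a $\Sigma^p_k$ oracle. The class $\Theta^p_{k+1}$ is its restriction to one round of parallel queries. Any constant number of rounds gives the same class. Moreover, each problem in $\Theta^p_{k+1}$ reduces to evaluating a Boolean formula whose inputs are truth values of $\Sigma_k$ quantified Boolean formulas (see [5, 16]; the proofs for $k=1$ relativize). Completeness refers to polynomial-time many-one reductions.

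We also use the lower bound for the index function [10]. If any requested bit of an $n$-bit string can be recovered from a randomized message with probability at least $2/3$, then the message has $\Omega(n)$ bits.

## 3 Computational-level Model of Theory of Mind

A *repertoire* $\mathcal R$ is a nonempty finite set of patterns, with disjoint sets of events. A *story* is a sequence of actions on patterns from $\mathcal R$.

Let $o\in\mathbb N\cup\{\infty\}$. For finite $o$, the *admissible* actions are the propositional ones, and the admissible questions are the formulas of order at most $o$. The restriction on actions keeps nested beliefs from being moved out of the question and into the story. For $o=\infty$, all actions and questions are admissible.

> **DBU$(\mathcal R,o)$ (formal)**
>
> *Instance:* A state $s_0$, a story $\alpha_1,\dots,\alpha_u$ of admissible actions, and an admissible question $\varphi$.
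>
> *Question:* Is $\varphi$ true in $s_0\otimes\alpha_1\otimes\dots\otimes\alpha_u$?

**Definition 3.1 (Working memory).** An *observer* for $s_0$ is a deterministic automaton that reads admissible actions, and whose current state determines the answer to every admissible question. Its memory is the binary logarithm of its number of states. We write $\mathrm{Mem}(o,m,p)$ for the least memory that suffices for each $s_0$ with at most $m$ worlds over $p$ propositions.

We now define the invariant. A *perspective* is a word $w=a_1\dots a_t$ over $\mathcal A$, read as "according to $a_1$, according to $a_2$, and so on". Let $Q_w$ be the corresponding composition of relations.

A *run* along $w$ in a pattern is a sequence $e_0,\dots,e_t$ with $e_0\in D$ and $e_r\in Q_{a_r}(e_{r-1})$. Its *cell* at step 0 is $D$, and its cell at step $r\ge1$ is $Q_{a_r}(e_{r-1})$. Let $C(w)$ be the set of last cells of all runs along $w$ in all patterns of $\mathcal R$. Note that $C(w)$ and $a$ determine $C(wa)$.

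For each word $v$, define an equivalence $\approx_v$ on events. For the empty word $\varepsilon$ it is equality. We put $e\approx_{av}f$ iff $Q_a(e)$ and $Q_a(f)$ meet the same $\approx_v$-classes.

**Definition 3.2 (Uncertainty depth).**

- A perspective $\pi$ *links to* $\pi v$ if some cell in $C(\pi)$ contains events $e\not\approx_v f$.
- A perspective is a *choice* if it links to itself, that is, if one of its cells has at least two events.
- A *chain* is a sequence of choices, each of which is a proper prefix of the next and links to it.

The *uncertainty depth* $h(o)$ is the supremum of the lengths of chains of perspectives of length at most $o$. We call $\mathcal R$ *tame* if $h(\infty)$ is finite, and *wild* otherwise.

**Definition 3.3 (Type).** Let $1\le k=h(o)<\infty$. A perspective is *tall* if it starts a chain of $k$ perspectives of length at most $o$. The pair $(\mathcal R,o)$ has

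- *type $\Pi$* if only $\varepsilon$ is tall;
- *type $\Delta$* if $o=\infty$ and $C(\pi v)=C(\pi)$ for some tall $\pi$ and nonempty $v$;
- *type $\Theta$* otherwise.

The first two cases exclude each other, because in the second $\pi v$ is tall too.

Here are some examples with two agents. In the *witness pattern*, familiar from false belief tasks, the witnesses see an event and the others believe that nothing happened. In $S_a$ there are two events, one of them designated, and only agent $a$ cannot tell them apart. This is the pattern used in [13, Theorem 1]. The KD45 pattern $S'_a$ has a new designated event. From it, $a$ considers the two events of $S_a$ possible, while the other agent believes that nothing happened. In each case, "nothing happened" is an event whose only successor is itself.

| Repertoire | $h(o)$ for $o\ge1$ |
|---|---|
| All witness patterns | $0$ |
| $\{S_1\}$ or $\{S_1',S_2'\}$ | $1$ |
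| $\{S_1,S_2\}$ or $\{S_1',S_2\}$ | $o$ |

In the last row, $1,12,121,\dots$ is a chain. The repertoire $\{S'_1,S'_2\}$ contains both $S_1$ and $S_2$ as subframes, but no single perspective reaches both. So with false beliefs, wildness also depends on how the parts of different patterns are reached.

## 4 Complexity Results

Throughout, $\mathcal R$ is fixed, and constants may depend on it.

### 4.1 Chains of Perspectives

The *parent* of a perspective $w$ is its longest proper prefix that links to $w$. If there is none, its parent is a new root $\star$. This arranges all perspectives in a tree.

**Lemma 1.**

*(a) If $\pi$ links to $w$, then $\pi$ links to every prefix of $w$ that extends $\pi$. In particular, $\pi$ is a choice.*

*(b) The parent of $wa$ is $w$ or an ancestor of $w$.*

*(c) Let $e_0,\dots,e_t$ be a run along $w$. If $w=\pi v$ has parent $\pi$, the last cell of the run is $Q_v(e_{|\pi|})$. If $w$ has parent $\star$, the last cell is $Q_w(D)$.*

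*Proof.* By induction on $v$, if $e\approx_v f$ then $e\approx_{va}f$ and $Q_v(e)=Q_v(f)$. The first fact gives (a).

For (b), let the parent of $wa$ be $\pi\ne\star$. By (a), each prefix of $w$ that properly extends $\pi$ has a parent that extends $\pi$. So the path from $w$ to the root passes through $\pi$.

For (c), the case $t=0$ is trivial. Otherwise put $v_r=a_{r+1}\dots a_t$, so that the last cell is $Q_{v_{t-1}}(e_{t-1})$. Suppose that the prefix of length $r$, where $1\le r<t$, does not link to $w$. Then all events of $Q_{a_r}(e_{r-1})$ have the same image under $Q_{v_r}$. Hence
$$Q_{v_{r-1}}(e_{r-1})=Q_{v_r}(e_r).$$
Apply this at all steps after the parent. If the parent is $\star$, use in addition that all events of $D$ have the same image under $Q_w$. ∎

**Proposition 2.** *The value $h(o)$ and the type are computable from $\mathcal R$ and $o\le\infty$. If $\mathcal R$ is wild, there are an infinite word $a_1a_2\dots$, numbers $t_0<t_1<t_2<\dots$, and $d,\ell\ge1$ such that:*

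- *the prefixes of lengths $t_1,t_2,\dots$ form an infinite chain;*
- *$t_{j+d}=t_j+\ell$ for $j\ge1$;*
- *for $t\ge t_0$, both $a_{t+1}$ and $C(a_1\dots a_t)$ depend only on $t\bmod\ell$.*

*In particular, $h(o)=\Theta(o)$ for wild $\mathcal R$.*

*Proof.* Consider the finite graph whose vertices are the sets $C(\pi)$. It has an edge from $C(\pi)$ to $C(\pi v)$ whenever $v\neq\varepsilon$ and $\pi$ links to $\pi v$. This condition depends only on $C(\pi)$ and $v$. Finite automata compute $C(\pi v)$ by reading $v$ forwards, and $\approx_v$ by reading it backwards. So the graph is computable.

Chains correspond to walks ending in a vertex that has a non-singleton cell. If the graph is acyclic, we can read off $h(\infty)$ and the sets $C(\pi)$ with $\pi$ tall, and thus decide the type. Finite $o$ is handled by enumeration.

If the graph has a cycle through $C(\pi)$, with edge labels $v_1,\dots,v_d$, take the word $\pi(v_1\cdots v_d)^\omega$. Put $\ell=|v_1\cdots v_d|$ and $t_0=|\pi|$, and start the chain at $t_1=t_0+\ell$. This gives $h(o)=\Omega(o)$. Finally, $h(o)\le o+1$ always holds. ∎

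### 4.2 Intractability Results

The idea behind all our lower bounds is to use a chain as a sequence of quantifiers. At each choice we select a string of bits, and the link carries that string to the next choice.

Every construction starts from one reflexive world and uses only the precondition $\top$. The stories are therefore applicable in the sense of [13]. All models are KD45 or S5 whenever the patterns are.

#### 4.2.1 From Chains to Quantifiers

Fix a chain consisting of the prefixes of $a_1\dots a_T$ of lengths $t_1<\dots<t_k=T$.

**Definition 4.1 (Column).** A *$k$-round column* consists of:

- a list of patterns from $\mathcal R$, called *slots*;
- sets $G_0,\dots,G_T$ of tuples, where a tuple has one event per slot;
- Boolean functions $\mathit{new}_1,\dots,\mathit{new}_k$ and $\mathit{old}_2,\dots,\mathit{old}_k$ on tuples.

A run of the column consists of a run along $a_1\dots a_T$ in each slot. It is *legal* if its tuple at each step $t$ lies in $G_t$. On a run, $\mathit{new}_j$ and $\mathit{old}_j$ are evaluated at step $t_j$. We require:

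- **(C1)** There is a legal run.
- **(C2)** On every legal run, $\mathit{old}_{j+1}=\mathit{new}_j$ for $j<k$.
- **(C3)** For every legal run and every $j$, some legal run agrees with it before step $t_j$ and has the opposite value of $\mathit{new}_j$.

**Lemma 3.** *Every chain of length $k\ge1$ has a $k$-round column with $2k$ slots.*

*Proof.* Two slots will store one bit in the order of their events. Put $t_{k+1}=t_k$ and fix $j$. For $t_j\le r\le t_{j+1}$, write $\approx_r$ for the equivalence given by the word $a_{r+1}\dots a_{t_{j+1}}$.

By the link, some pattern has a run whose cell at step $t_j$ contains events $e_{t_j}\not\approx_{t_j}f_{t_j}$. Suppose we have chosen $e_{r-1}\not\approx_{r-1}f_{r-1}$, with $r\le t_{j+1}$. One of these events has an $a_r$-successor that is not $\approx_r$-equivalent to any successor of the other. Continue it with this successor, and continue the other event arbitrarily, using seriality. We obtain $e_r\not\approx_r f_r$, hence $e_r\neq f_r$, and
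$$e_r\notin Q_{a_r}(f_{r-1})\quad\text{or}\quad f_r\notin Q_{a_r}(e_{r-1}).\tag{1}$$

Give round $j$ two slots with this pattern. They are constrained only in the *window* of steps $t_j-1,\dots,t_{j+1}$:

- At step $t_j-1$, if $t_j>0$, both hold the event whose successor cell we used.
- At each later step $r$ of the window, they hold $(e_r,f_r)$, which is bit 0, or $(f_r,e_r)$, which is bit 1.

Let $\mathit{new}_j$ and $\mathit{old}_{j+1}$ read this bit. Seriality gives (C1). By (1), the bit cannot change inside the window, which gives (C2). For (C3), exchange the two slots from step $t_j$ onwards. ∎

For wild repertoires we need columns that can be checked with a memory independent of $k$. The difficulty is to recognize which slots are currently in their window.

**Lemma 4.** *Let $\mathcal R$ be wild. There are a finite set of tags and a finite set of finite automata such that, for every $k\ge1$, there is a $k$-round column with the following properties.*

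- *It has $t_1\ge1$, $T=O(k)$, and $O(k)$ slots, each with a tag.*
- *For each $t\le T$, one of the automata decides membership in $G_t$ by reading the tags and events of a tuple. If $t=t_j$, it also outputs $\mathit{new}_j$ and $\mathit{old}_j$.*

*The column and the choice of automata are computable in time polynomial in $k$.*

*Proof.* Take the infinite chain of Proposition 2 and put $T=t_k$. Choose the windows of Lemma 3 for its first $d$ links. Obtain all later windows by shifting these by multiples of $\ell$, and ignore steps after $T$.

Let $H$ be the graph whose vertices are the pairs $(e,t\bmod\ell)$ such that $e$ occurs at step $t\ge t_0$ of some run. Its edges lead from $(e,t)$ to $(f,t+1)$ for $f\in Q_{a_{t+1}}(e)$. Either slots can be reused, or some transition is irreversible and can serve as a clock.

*Case 1: every edge of $H$ lies on a cycle.* Then every walk extends to a closed walk. Extend in this way the two walks of each of the first $d$ windows. Choose $K$ such that $K\ell>\ell+1$ and $K\ell$ is a multiple of the lengths of these $2d$ closed walks.

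Let rounds $j$ and $j+Kd$ share their pair of slots. Their windows are disjoint. Repeating the closed walks gives (C1), and (C2) is unchanged. The exchange in (C3) respects later windows, since their conditions are symmetric in the two slots. The column now has a constant number of slots, so only finitely many tests on tuples exist.

*Case 2: some edge $g\to g'$ lies on no cycle.* Say that a slot has *expired* at step $t\ge t_0$ if $g$ is not reachable in $H$ from its current vertex. An expired slot stays expired.

Let $\tau_1<\tau_2<\dots$ be the steps after $t_0$ that have the residue of $g'$, and let $n(t)=|\{i:\tau_i\le t\}|$. For each $i$, some run is at $g$ at step $\tau_i-1$ and at $g'$ at step $\tau_i$. This run expires exactly at $\tau_i$.

Introduce $n(T)$ *clock slots* with the pattern of $g$ and a special tag. For $t\ge t_0$, require that the expired clock slots form an initial segment whose length $n'(t)$ has the parity of $n(t)$. The runs just described satisfy this.

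Conversely, consider any run that satisfies it up to step $T$. The difference $n'(t)-n(t)$ is even and drops by at most one per step, so it never drops. It is nonnegative at $t_0$ and nonpositive at $T$. Thus $n'(t)=n(t)$ throughout.

Give each round $j\le k$ its own pair of slots, tagged $j\bmod d$. Place this pair so that exactly $n(t_j-1)$ clock slots precede it. The number $t-t_j$ is determined by $t\bmod\ell$, the tag, and $n(t)-n(t_j-1)$. If $t$ lies in the window of $j$, this last difference is 0, 1 or 2.

Let $G_t$ impose the clock condition and the window conditions, computed with $n'(t)$ in place of $n(t)$. Before $t_0$ there are no conditions. The legal runs are exactly those with correct clocks and correct windows, so (C1)–(C3) hold as before.

The clock slots divide the pairs into segments of at most $d$ pairs. Only the last three segments before the first unexpired clock slot (or before the end of the column) are relevant. An automaton that depends only on $t\bmod2\ell$ can remember and check them. ∎

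Now take $N$ copies of a column, and a story with one action per slot. The worlds of the final model are all tuples of events, and $\mathit{new}_j$ and $\mathit{old}_j$ become vectors in $\{0,1\}^N$. We use two ways to make them visible in the valuation.

**Recording.** Each action writes its event into fresh propositions. For a fixed column, every Boolean formula in the bits of $\mathit{new}_j$ and $\mathit{old}_j$ then translates into a propositional formula of polynomial size.

**Scanning.** The valuation encodes the state of a finite automaton. Each action updates that state according to its tag and its event. Assign a constant number of copies to each position of an input word $\xi$, and put the letters of $\xi$ and the boundaries between copies into the tags. Then $\mathit{new}_j$ and $\mathit{old}_j$ are *tapes* of length $|\xi|$ over a fixed alphabet.

Any fixed finite family of regular conditions on $(\xi,\mathit{old}_j,\mathit{new}_j)$, read position by position, can be evaluated in this way. We run one copy of each test for each automaton that reads the column. For the columns of Lemma 4, this takes a fixed set of propositions and a fixed finite set of propositional actions, independent of $k$ and $\xi$.

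In both cases we obtain a propositional formula $\mathit{ok}_t$ stating that all copies are in $G_t$. Define
$$\mathit{go}_T=\mathit{ok}_T,\qquad \mathit{go}_t=\mathit{ok}_t\wedge\hat B_{a_{t+1}}\mathit{go}_{t+1},$$
$$\langle j\rangle\psi=\hat B_{a_{r+1}}\bigl(\mathit{ok}_{r+1}\wedge\hat B_{a_{r+2}}(\mathit{ok}_{r+2}\wedge\cdots\hat B_{a_{t_j}}(\mathit{go}_{t_j}\wedge\psi)\cdots)\bigr).$$
Here $r=t_{j-1}$ for $j\ge2$, and $r=0$ for $j=1$. If $t_1=0$, put $\langle1\rangle\psi=\psi$. Let $[j]=\neg\langle j\rangle\neg$. Nesting these operators in increasing order of $j$, with propositional tests in between, gives formulas of order at most $T$.

Call a tuple *viable at $t$* if it occurs at step $t$ of a run that is legal in all copies.

**Lemma 5.**

*(a) Let $j\ge2$, and let $x$ be viable at $t_{j-1}$. At $x$, the operator $\langle j\rangle$ ranges over a set of tuples viable at $t_j$. On this set, $\mathit{old}_j$ equals $\mathit{new}_{j-1}(x)$, and $\mathit{new}_j$ takes every value.*

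*(b) Suppose that on tuples viable at $t_1$, the truth value of $\psi$ is a function $\psi(\beta)$ of $\beta=\mathit{new}_1$. Then the final state satisfies $\mathit{go}_0\to[1]\psi$ iff $\forall\beta\,\psi(\beta)$. If $t_1\ge1$, then $\langle1\rangle\psi$ expresses $\exists\beta\,\psi(\beta)$ at every designated tuple that satisfies $\mathit{go}_0$.*

*Proof.* The formula $\mathit{go}_t$ says that a legal continuation up to step $T$ exists. Legality is checked step by step, so legal pieces of runs can be joined. Hence $\langle j\rangle$ ranges exactly over the tuples at step $t_j$ of the legal runs through $x$. Now apply (C2) and (C3) to each copy separately.

For (b), the designated tuples satisfying $\mathit{go}_0$ are those viable at 0. There is one by (C1), and we apply (C3) with $j=1$. ∎

#### 4.2.2 Working Memory

**Theorem 6.**

*(a) Let $k=h(o)$ be finite. There is a constant $c$, depending on $\mathcal R$ and $o$, such that $\mathrm{Mem}(o,1,p)\ge\exp_k(p-c)$ for all $p\ge c$.*

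*(b) Let $\mathcal R$ be wild. There are a fixed one-world state and a fixed finite set of propositional actions with the following property. For every $n\ge2$, there are $n$ questions of order $O(\log^*n)$, and $2^n$ stories of length $O(n\log^2n)$ that produce all combinations of answers to them.*

*Proof.* For $k=0$, one action can assign any of the $2^p$ valuations. For $k\geq 1$, we encode nested sets in stories, a device familiar from non-elementary lower bounds such as [8].

Put $U_0=\{0,1\}^b$, and let $U_{i+1}$ be the power set of $U_i$. Then $|U_{k-1}|=\exp_k(b)$. View $X\in U_k$ as a forest. Its roots, at depth 1, are the elements of $X$, and the children of a set are its elements. Nodes at depth $k$ are *atoms* from $U_0$.

Let $\xi$ list the nodes in preorder, writing a node of depth $j$ as the block $\#1^{j-1}$. We use scanning, with a tape of two tracks. In round $j$, the first track selects one block of depth $j$. The second marks the $j$th letter of every block that has one. Thus a block has depth $j$ iff its last letter is marked. The following two conditions are regular and do not depend on $j$.

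- $\mathit{Root}$: exactly the first letters of blocks are marked, exactly one block is selected, and its last letter is marked.
- $\mathit{Child}$: the new marks arise from the old ones by moving one place to the right within each block, and marks on last letters disappear. Exactly one new block is selected. It follows the old selected block, and its last letter has a new mark. No block between the two has an old mark on its last letter.

Given a correct old tape, $\mathit{Child}$ says exactly that the new tape is correct and selects a child of the old node. The scanning automaton also copies the atom selected by $\mathit{new}_k$ into $b$ further propositions. For this, the atoms are included in the tags.

For $Y\in U_0$, let $\chi_{k,Y}$ say that the copied atom is $Y$. For $j<k$ and $Y\in U_{k-j}$, put
$$\chi_{j,Y}=\bigwedge_{Z\in Y}\langle j{+}1\rangle(\mathit{Child}\wedge\chi_{j+1,Z})\ \wedge\ [j{+}1]\Bigl(\mathit{Child}\to\bigvee_{Z\in Y}\chi_{j+1,Z}\Bigr).$$
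By Lemma 5(a) and downward induction, $\chi_{j,Y}$ holds at a viable tuple with a correct tape iff the selected node represents $Y$. By Lemma 5(b), for $Y\in U_{k-1}$ the question
$$\mathit{go}_0\to[1]\neg(\mathit{Root}\wedge\chi_{1,Y})$$
is true after the story for $X$ iff $Y\notin X$. Neither this question nor the initial state depends on $X$.

For (a), use the column of Lemma 3. This takes $b+c$ propositions for a constant $c$. Different sets $X$ need different memory states, so the memory is at least $\exp_k(b)$.

For (b), use Lemma 4 with $b=0$, and identify the only atom with $\emptyset$. Let
$$A(i)=\{A(j):\text{bit }j\text{ of }i\text{ is }1\}$$
be Ackermann's coding of numbers. For $k=\log^*n+1$, the sets $A(0),\dots,A(n-1)$ are distinct elements of $U_{k-1}$. Let $X$ range over all collections of these sets.

The tree of $A(i)$ has $\sigma(i)=1+\sum_j\sigma(j)$ nodes, where $j$ ranges over the 1-bits of $i$. Induction gives $\sigma(i)\le i+1$. Substituting this twice into the recurrence gives $\sigma(i)=O(\log i\,(\log\log i)^2)$. Each node takes at most $k$ letters, and each letter takes $O(k)$ actions. So the stories have length $O(n\log^2n)$. ∎

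By (b), in a wild repertoire a fixed set of actions forces $\exp_{\Omega(o)}(1)$ bits at order $o$. It also forces $\Omega(u/\log^2u)$ bits on stories of length at most $u$ at order $O(\log^*u)$, whereas storing the entire story takes $O(u)$ bits. By the index bound, all these lower bounds hold up to a constant factor for randomized observers that answer each question correctly with probability at least $2/3$.

#### 4.2.3 Time

**Theorem 7.**

*(a) Let $1\le k=h(o)<\infty$. Then DBU$(\mathcal R,o)$ is $\Pi^p_k$-hard in type $\Pi$, $\Theta^p_{k+1}$-hard in type $\Theta$, and $\Delta^p_{k+1}$-hard in type $\Delta$.*

*(b) Let $\mathcal R$ be wild. Then DBU$(\mathcal R,\infty)$ is PSPACE-hard for a fixed one-world state and a fixed finite set of propositional actions. With finitely many further actions, whose assignments have order 1, the question can be fixed to a single proposition as well.*

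*Proof.* (a) Use Lemma 3 and recording. Take a quantified Boolean formula $\Phi$ with $k$ blocks, and use one copy of the column per variable. Let $\mathit{Keep}_j$ say that $\mathit{new}_j$ and $\mathit{old}_j$ agree on the first $j-1$ blocks.

For $j\ge2$, translate an existential block by $\langle j\rangle(\mathit{Keep}_j\wedge\cdots)$ and a universal block by $[j](\mathit{Keep}_j\to\cdots)$. Evaluate the matrix on $\mathit{new}_k$, and call the result $\psi_\Phi$. By Lemma 5(a), on tuples viable at $t_1$ it gives the value of $\Phi$ with the first block assigned by $\mathit{new}_1$. Lemma 5(b) now yields $\Pi^p_k$-hardness.

In type $\Theta$, we can choose the chain with $t_1\ge1$. Under the premise $\mathit{go}_0$, any Boolean combination of $\Sigma_k$ formulas $\Phi$ is expressed by the same combination of the formulas $\langle1\rangle\psi_\Phi$. This gives $\Theta^p_{k+1}$-hardness.

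In type $\Delta$, we reduce from the following problem, the level-$k$ version of sequential satisfiability [11]. Given $\Sigma_k$ formulas $\Phi_i(q_1,\dots,q_{i-1})$ for $i\le n$, set each $q_i$ to the value of $\Phi_i$, and determine $q_n$. This problem is $\Delta^p_{k+1}$-hard, since $\Phi_i$ can describe the $i$th query of an oracle machine in terms of the earlier answers, with the last formula giving the output.

Take $\pi$ and $v$ from Definition 3.3. Replacing $\pi$ by $\pi v$, we may assume that $\pi$ is nonempty. Use a chain of length $k$ that starts at $\pi$. Both $\pi$ and $\pi v$ have parent $\star$, since otherwise there would be a chain of length $k+1$. By Lemma 1(c), each pattern $F$ has just one cell $C_F$ in $C(\pi)$, and
$$Q_\pi(e)=C_F\ \text{ for designated }e,\qquad Q_v(e)=C_F\ \text{ for }e\in C_F.$$
Let $L$ be the set of tuples whose events all lie in these cells. Every run of the column has exactly these cells at step $t_1$. Hence each tuple of $L$ that satisfies $\mathit{go}_{t_1}$ is viable at $t_1$.

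Count the free variables of $\Phi_i$ as part of its first block. Append $n$ actions on any pattern. In all its events, the $i$th of them assigns
$$q_i:=\hat B_v\Bigl(\mathit{go}_{t_1}\wedge\psi_{\Phi_i}\wedge\bigwedge_{j<i}\bigl(q_j\leftrightarrow\mathit{new}_1[q_j]\bigr)\Bigr).$$
All events of such an action have the same effect and the pattern is serial. Up to bisimilarity, the action therefore just changes the valuation. By induction, $q_i$ receives the correct value throughout $L$. The question is $\hat B_\pi q_n$.

(b) Fix an alternating polynomial-time machine for a PSPACE-complete language. We may assume that it alternates at each step and that halting configurations repeat. Pad the input to a word $\xi$ longer than the time bound.

Write configurations as tapes of length $|\xi|$. The conditions "initial for $\xi$", "successor" and "accepting" are regular. Use Lemma 4 and scanning, with $|\xi|$ rounds. Round 1 selects the initial configuration. Each later round selects a successor, existentially or universally, and the last round tests acceptance. By Lemma 5, this is a correct polynomial-time reduction.

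The resulting question can be evaluated from the inside out, for $t=T,T-1,\dots,0$. At step $t$ we need only the values of $\mathit{go}_t$ and of the current subformula. They are obtained from the two values at step $t+1$ by formulas of order at most 1, taken from a fixed finite list. Store these values in two new propositions, and append one action for each $t$, as in (a). The question becomes a single proposition. ∎

### 4.3 Tractability Results

We now prove matching upper bounds. The idea is that, by Lemma 1, the events possible at a perspective depend only on those selected at its parent. Evaluation can therefore follow the tree of parents, in which each branch contains at most $h(o)$ choices.

**Theorem 8.** *DBU$(\mathcal R,\infty)$ is in PSPACE. Let $k=h(o)$ be finite. If $k=0$, then DBU$(\mathcal R,o)$ is in P. Otherwise it is in $\Pi^p_k$, $\Theta^p_{k+1}$ or $\Delta^p_{k+1}$, according to its type.*

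*Proof.* *Removing the updates.* Consider the full product frame on $W\times E_1\times\dots\times E_u$. Its points are pairs $(z,x)$ of an initial world and a tuple of events. As atoms we use the initial propositions and the statements $x_i=e$.

Define formulas $\mathit{in}_i$, and translations $\psi^{(i)}$ that commute with the Boolean connectives, by $\mathit{in}_0=\top$, $q^{(0)}=q$, and
$$\mathit{in}_i=\mathit{in}_{i-1}\wedge\bigvee_e\bigl(x_i=e\wedge\mathit{pre}_i(e)^{(i-1)}\bigr),$$
$$q^{(i)}=\bigvee_e\bigl(x_i=e\wedge\mathit{post}_i(e,q)^{(i-1)}\bigr),\qquad (B_a\psi)^{(i)}=B_a(\mathit{in}_i\to\psi^{(i)}).$$
By induction, $\mathit{in}_i$ says that $(z,x_1,\dots,x_i)$ is a world of the $i$th model, and $\psi^{(i)}$ gives the value of $\psi$ there. Seriality ensures that the later coordinates never block a transition.

Sharing subformulas, we obtain a circuit of polynomial size and modal depth at most $o$. Order its gates topologically. We must test its output $\mathit{in}_u\to\varphi^{(u)}$ at all designated points. Recursive evaluation does this in polynomial space. From now on, let $k$ be finite.

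*A finite tree.* Consider only perspectives of length at most $o$. Let $w=\pi v$ be a child of $\pi$, and let $x$ be the last tuple of a run along $\pi$. The *box* of $w$ over $x$ is $\prod_iQ_v(x_i)$. The box of a child $w$ of $\star$ is $\prod_iQ_w(D_i)$. By Lemma 1(c), the box is the product of the last cells of any continuation of the run to $w$. It is a singleton if $w$ is not a choice.

For finite $o$, every perspective is its own *representative*. For $o=\infty$, we choose representatives as follows.

- Among the children $\pi v$ of a choice $\pi$, choose one for each relation $Q_v$ that occurs.
- Among the nonempty children $w$ of $\star$, choose one for each family $(Q_w(D_F))_{F\in\mathcal R}$ that occurs.
- The word $\varepsilon$ represents only itself.

A perspective has the same boxes as its representative. Let $\mathcal T$ be the tree generated from $\star$ by taking representative children.

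The *height* of a node is the largest number of choices on a branch strictly below it. The choices on a branch form a chain. So $\star$ has height at most $k$, a choice has height at most $k-1$, and a choice that is not tall has height at most $k-2$. Only $\star$ and choices have children. Hence $\mathcal T$ is a fixed finite tree.

*Tables.* Let $\pi\in\mathcal T$ be a choice and let $x$ be the last tuple of a run along $\pi$. The *table* of $(\pi,x)$ has an entry $(\psi,z,w)$ for each child $w$ of $\pi$ in $\mathcal T$, each initial world $z$, and each gate $\psi$ of modal depth at most $o-|w|$. The entry records whether $\psi$ holds at $(z,y)$ for all $y$ in the box of $w$ over $x$. The root has one table, defined in the same way. Tables have polynomial size, and the answer to the instance is a conjunction of root entries with $w=\varepsilon$.

We use the following observation.

> **(†)** Let $y$ end a run along $w\in\mathcal T$. The value at $(z,y)$ of a gate $\psi$ of modal depth at most $o-|w|$ is computable in polynomial time from the atoms at $(z,y)$ and the entries for earlier gates in the tables along this run. These are the tables at the ancestors of $w$, and at $w$ itself if it is a choice.

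Indeed, the $a$-successors of $y$ form the box of $wa$. By Lemma 1(b), the parent of $wa$ is $w$ or an ancestor of $w$. So $B_a\chi$ is the conjunction, over $z'\in R_a(z)$, of the entries $(\chi,z',w')$ in that parent's table, where $w'$ represents $wa$.

We claim that, given $x$ and the ancestors' tables up to some gate, the table of $(\pi,x)$ up to that gate is computable in polynomial time with a $\Sigma^p_n$ oracle. Here $n$ is the height of $\pi$.

We use induction on $n$ and fill in the entries $(\psi,z,w)$ in the order of the gates. If $w$ is not a choice, apply (†) to the only tuple in its box. If $w$ is a choice, say of height $n'<n$, ask whether the following procedure accepts every $y$ in the box: compute the table of $(w,y)$ for the gates before $\psi$, and then apply (†). The entries already known are passed along as part of the query. By induction, this is a $\Pi^p_{n'+1}$ question. The claim follows.

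Applied to $\star$, the claim gives membership in P for $k=0$, and in $\Delta^p_{k+1}$ in general. Note that a root entry for $w$ refers only to root entries that represent proper extensions of $w$.

*Type $\Pi$.* The root entries with $w\neq\varepsilon$ do not refer to those with $w=\varepsilon$. Since no such $w$ is tall, they are computable with a $\Sigma^p_{k-1}$ oracle. What remains is a conjunction of $\Pi^p_k$ questions. So the problem is in $\Pi^p_k$.

*Type $\Theta$.* Let the *rank* of $w$ be the largest number of tall perspectives that extend $w$ (possibly including $w$) and are prefixes of one word. Ranks are bounded. This is clear for finite $o$. For $o=\infty$, distinct tall prefixes of a word have distinct sets of cells, since the type is not $\Delta$.

For $o=\infty$, the rank depends only on $C(w)$. By Lemma 1(c), a child of $\star$ therefore has the same rank as its representative.

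Compute the root entries by increasing rank. Entries for tall $w$ refer only to smaller ranks, so within one rank they take one round of parallel queries. The other entries of that rank are then computable with a $\Sigma^p_{k-1}$ oracle. All their values can thus be obtained in one more round of parallel $\Sigma^p_k$ queries. The total number of rounds is constant, so the problem is in $\Theta^p_{k+1}$. ∎

**Theorem 9.**

*(a) Let $k=h(o)$ be finite. There is a constant $c$, depending on $\mathcal R$ and $o$, such that $\mathrm{Mem}(o,m,p)\le\exp_k(cmp)$ for all $m,p\ge1$.*

*(b) If $\mathcal R$ is tame, then DBU$(\mathcal R,\infty)$ is fixed-parameter tractable in $m+p$, the number of initial worlds plus the number of propositions.*

*Proof.* (a) Fix $s_0$ and consider any story. The *label* $\lambda(y)$ of a tuple $y$ records, for each initial world $z$, whether $(z,y)$ is a world of the final model and, if so, its valuation. A label takes at most $\Lambda=m(p+1)$ bits.

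Define *codes* along $\mathcal T$, from the leaves upwards. The code of $(\pi,x)$ assigns to each child $w$ of $\pi$ the set
$$\{(\lambda(y),\mathrm{code}(w,y)) : y\text{ lies in the box of }w\text{ over }x\}.$$
If $w$ is not a choice, its code is empty. The code of $\star$ is defined in the same way.

Run the table procedure on an admissible question, now treating $\mathit{in}_u$ and the final values of the propositions as atoms. The procedure uses a tuple $y$ only through $\lambda(y)$ and the table of $(w,y)$. By induction on the height and on the gates, each table is determined by the corresponding code and the ancestors' tables. In particular, two stories with the same root code give the same answers to all admissible questions.

Let $K$ bound the number of children in $\mathcal T$. Let $b_n$ be the number of bits needed for a code at a node of height at most $n$. At height 0 all boxes are singletons. Hence
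$$b_0\le K\Lambda,\qquad b_{n+1}\le K\cdot2^{\Lambda+b_n},$$
and so $b_k\le\exp_k(cmp)$.

The observer's state is the set of admissible questions that are currently true. There are at most $2^{b_k}$ such sets. The next set is determined by the current one and the action, through the formulas $\varphi^\alpha$.

(b) Every tuple reachable from a designated one ends a run along some $w\in\mathcal T$. This holds for designated tuples, with $w=\varepsilon$. It passes from $y$ to its $a$-successors, because they form a box of the representative of $wa$.

By (†), the formulas true at a reachable world $(z,y)$ are determined by $z$, $w$, $\lambda(y)$ and the codes along this run. So after any story, the number of bisimulation classes of reachable worlds is bounded by a computable function $f(m,p)$.

The algorithm performs the updates in order. After each one, it deletes the unreachable worlds and takes the bisimulation contraction. Finally it evaluates the question. Each stage takes time polynomial in $f(m,p)$ and the size of the input. ∎

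### 4.4 Overview of the Results

Theorems 6–9 give the following picture for every finite repertoire of serial patterns. Actions are propositional when $o$ is finite, and arbitrary when $o=\infty$.

| $h(o)$ | Memory in bits, for fixed $m$ | DBU$(\mathcal R,o)$ |
|---|---|---|
| $0$ | $\Theta(p)$ | in P |
| $k\ge1$, type $\Pi$ | $\exp_k(\Theta(p))$ | $\Pi^p_k$-complete |
| $k\ge1$, type $\Theta$ | $\exp_k(\Theta(p))$ | $\Theta^p_{k+1}$-complete |
| $k\ge1$, type $\Delta$ | $\exp_k(\Theta(p))$ | $\Delta^p_{k+1}$-complete |
| $\infty$ | infinite for some fixed $p$ | PSPACE-complete |

Thus $\mathcal R$ is tame iff every finite initial state has a finite observer at unrestricted order. Unless P = PSPACE, this is also equivalent to fixed-parameter tractability in $m+p$. By Proposition 2, tameness is decidable.

For wild repertoires and sufficiently large fixed $p$, the memory at order $o$ is a tower of height $\Theta(o)$. The lower bound is Theorem 6(b). For the upper bound, it suffices to store the set of order-$o$ types of the designated worlds. The number $N_o$ of such types satisfies $N_0=2^p$ and $N_{o+1}\le2^{p+|\mathcal A|N_o}$.

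## 5 Discussion & Conclusions

The finding of [13, 14] that bounding the order does not make DBU tractable has a counterpart in every wild repertoire. As Theorem 7(b) shows, the nesting of beliefs can be moved from the question into the actions. When actions are propositional this is impossible, and order has an exact cost. Each increase of $h(o)$ adds one exponential to the memory and one level of the polynomial hierarchy to the time. This gives a precise form to the suggestion that order matters through working memory.

The results also separate false belief from uncertainty. Witness patterns produce false beliefs of high order, yet their uncertainty depth is 0. Any fixed repertoire of them can be handled in polynomial time with $O(mp)$ bits of memory, however long the story and however deep the question. Two agents who can each openly look at something hidden from the other already form a wild repertoire. It would be interesting to test whether people find tasks harder as uncertainty depth increases while the order of the question stays fixed. Our bounds are worst-case statements about the model and do not by themselves predict this.

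Several restrictions remain. The repertoire and the set of agents are fixed, and the constants depend on them. The fixed-parameter algorithm is plausible as a cognitive mechanism only at very small uncertainty depth. The lower bounds use assignments, and the classification assumes serial event frames. We leave open the corresponding classifications for actions without postconditions and for infinite repertoires.
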